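# Distributed PAC Learning from Quantum Data with Approximately Compatible Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When candidate measurements commute, $K$ clients that exchange classical messages can each learn from a $1/K$ fraction of the quantum samples. We determine how much of this gain survives when commutation is only approximate. Consider a finite class of binary predictors on $q$ qubits whose pairwise commutators have norm at most $\eta$. Our algorithm `DQERM-PC` reaches error $\epsilon$ with
$$\tilde O\Big(\frac1{K\epsilon^2}+\frac1\epsilon+\frac{\min\{1,\eta q\}}{\epsilon^2}\Big)$$
samples per client, with polylogarithmic dependence on the class size. We then show that every term is necessary in the worst case, even with arbitrary local measurements and unlimited classical interaction. The first two terms are matched up to constants, and the third up to $(K/\epsilon)^\gamma$ for any fixed $\gamma>0$. The hard classes have size quasi-polynomial in the parameters and require at least polylogarithmically many qubits. Up to these factors, the worst-case gain from collaboration is $\min\{K,\,1/\epsilon,\,\max\{1,1/(\eta q)\}\}$.

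**Keywords:** Distributed Learning · Quantum Data · PAC Learning · Almost Commuting Measurements.

## 1 Introduction

Quantum devices produce states that cannot be copied and are hard to transport. A network of such devices must therefore often learn through local measurements and classical messages. In quantum PAC (QPAC) learning [7], the task is to select a measurement from a class $\mathcal C$ whose risk is within $\epsilon$ of the best. Tao et al. [15] asked what $K$ clients gain by doing this together. They split $\mathcal C$ into $m$ bins of commuting predictors and obtained $O(\frac{m}{K\epsilon^2}\log\frac{|\mathcal C|}{\delta})$ samples per client, where $\delta$ is the failure probability.

Dimension-free shadow tomography [8] now lets one client learn any finite class alone from $\tilde O(1/\epsilon^2)$ samples. The bound of [15] improves substantially on this only when $m$ is well below $K$. However, $m$ is fragile: it equals $|\mathcal C|$ whenever all commutators are nonzero, however small they are. Hastings [6] constructed an approximate joint measurement for almost commuting observables, but its error bound grows with their number. Lower bounds are known for learners that measure few copies at a time [2, 4, 10, 13]. To our knowledge, they do not track the size of the commutators. We therefore ask:

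> ***Q1.*** *Does collaboration still help if each bin contains arbitrarily many predictors that only almost commute?*

A positive answer would replace the partition of [15] by a robust one. To know how far such a replacement can go, we need lower bounds that do not assume any partitioning strategy:

> ***Q2.*** *What is the largest gain that any protocol with classical communication can guarantee for such classes?*

**Table 1.** Per-client sample complexity for binary predictors on $q$ qubits. $\tilde O$ hides powers of $\log(|\mathcal C|/(\epsilon\delta))$. The lower bounds hold for suitable classes of quasi-polynomial size on sufficiently many qubits.

| Result | Class | Samples per client |
|---|---|---|
| One client alone [8] | any finite class | $\tilde O(1/\epsilon^2)$ |
| `DQERM-AVG` [15] | $m$ commuting bins | $\tilde O(\lceil m/(K\epsilon^2)\rceil)$ |
| `DQERM-PC` (Thm. 1) | $m$ bins, commutators $\le\eta$ | $\tilde O\big(\frac m{K\epsilon^2}+\frac1\epsilon+\frac{\min\{1,\eta q\}}{\epsilon^2}\big)$ |
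| Any protocol (Thm. 2) | one bin, commutators $\le\eta$ | $\Omega(1/\epsilon)$ |
| Any protocol (Thm. 3) | one bin, commutators $\le\eta$ | $\Omega_\gamma\big((\epsilon/K)^\gamma\frac{\min\{1,\eta q\}}{\epsilon^2}\big)$ |

We obtain the following results (Table 1).

- For **Q1**, we design `DQERM-PC` (probe and correct). For a single bin, it keeps the linear speedup, up to logarithms, until $K$ reaches $\min\{1/\epsilon,1/(\eta q)\}$. This holds even if no two predictors commute.
- For **Q2**, we show that both limits are real. For every $\eta>0$, some classes of sharp predictors cap the gain at $\tilde O(1/\epsilon)$. A second construction, built from a sum-of-squares integrality gap, caps it near $\max\{1,1/(\eta q)\}$. In particular, sharp predictors on about $1/\eta$ qubits can remove nearly all of the gain.

The appendix contains all proofs.

## 2 Problem Formulation

**System Model.** There are $K$ clients and a coordinator, and all of them know $\mathcal C$. Each client holds $n\ge1$ samples. It may apply any quantum operation to them jointly and keep its quantum system between rounds. The parties may share randomness and exchange any finite number of classical messages. They share no entanglement and send no qubits.

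**Quantum Data Model.** Samples are drawn i.i.d. from an unknown distribution over pairs consisting of a state on $H_X$ and a label in a finite set $\mathcal Y$. Each sample is described by the average labeled state $\rho$ on $H_X\otimes H_Y$, a space of dimension $D$. A class *acts on $q$ qubits* if $\dim H_X\le2^q$. We write $\|\cdot\|$ for the operator norm and $\tau$ for the normalized trace.

**Distributed Learning Setup.** The class consists of $J=|\mathcal C|$ POVMs $\{M^j_{\hat y}\}_{\hat y\in\mathcal Y}$. A predictor is *sharp* if its elements are projectors. For a loss $\ell$ with values in $[0,1]$, predictor $j$ has risk $\operatorname{tr}(\rho O_j)$, where
$$O_j=\sum_{y,\hat y}\ell(y,\hat y)\,M^j_{\hat y}\otimes|y\rangle\langle y|,\qquad 0\preceq O_j\preceq I.$$

**Definition 1 ($\eta$-Compatibility).** *A set $S$ of predictors is $\eta$-compatible if $\|[O_i,O_j]\|\le\eta$ for all $i,j\in S$.*

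A *binary* class has $\mathcal Y=\{0,1\}$ and the 0-1 loss. In that case, $\|[O_i,O_j]\|=\|[M^i_1,M^j_1]\|$.

**QPAC Learning Goal.** We use the proper, agnostic goal of [15].

**Definition 2 (Per-Client Sample Complexity).** *$n_{\mathcal C}(\epsilon,\delta,K)$ is the least $n\ge1$ for which some protocol, for every data distribution, outputs with probability at least $1-\delta$ an index $j$ satisfying $\operatorname{tr}(\rho O_j)\le\min_i\operatorname{tr}(\rho O_i)+\epsilon$.*

## 3 The `DQERM-PC` Algorithm

**Design of `DQERM-PC`.** We split each risk into two parts. The first can be measured for a whole bin on one sample, so the clients estimate it together. The second has small variance, so one client can estimate it cheaply.

Fix an $\eta$-compatible set $S$. A *probe* draws $j\in S$ uniformly and applies the measurement with Kraus operators $\kappa_z(O_j)$, where
$$\kappa_z(u)=\cos(u/4-z\pi/4),\qquad z=\pm1.$$
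The measurement $\mathcal F_S$ draws $t$ uniformly from $\{1,\dots,\lceil1/\eta\rceil\}$ and applies $t-1$ probes to one sample. It computes the state $\sigma$ that the same record would have left on input $I/D$, and outputs
$$x_j=2\arcsin\operatorname{tr}\big(\sigma\sin(O_j/2)\big)\in[0,1],\qquad j\in S.$$
Let $\{F_x\}$ be its POVM, and define the *residual* $R_j=O_j-\sum_xx_jF_x$. Then
$$\operatorname{tr}(\rho O_j)=\mathbb E[x_j]+\operatorname{tr}(\rho R_j),\qquad\|R_j\|\le1.\tag{1}$$

We will show that most residuals are small on any given state. Which ones are small depends on $\rho$. Client 1 therefore identifies them and repeats the construction on the remaining predictors. This divides each bin into logarithmically many groups, chosen from the data.

With $C_0$ the constant of Lemma 2 below, set
$$v=\min\{1,\max\{\epsilon,C_0\eta\log 2D\}\},\qquad b=\lceil2560v/\epsilon^2\rceil,\qquad r_0=\lfloor\log_2J\rfloor+1.$$

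**Algorithm 1:** `DQERM-PC`

**Input:** A partition of $\mathcal C$ into $m$ $\eta$-compatible bins. All predictors start as active.
**Output:** The index of a predictor.

1. **Client 1** repeats Steps 2–4 for $r_0$ rounds, using fresh samples.
2. In each bin, let $S$ be the set of active predictors and form the residuals of $\mathcal F_S$.
3. Obtain estimates $\hat s_j$ of $\operatorname{tr}(\rho R_j^2)$ and $\hat r_j$ of $\operatorname{tr}(\rho R_j)$ for all active $j$. Use one call to Lemma 3 with block size $b$, $\alpha=\epsilon/8$ and $\zeta=\delta/(2r_0)$.
4. Retire each $j$ with $\hat s_j\le4v$, recording $\hat r_j$ and its current measurement $\mathcal F_S$.
5. **All clients** apply each recorded measurement to a total of $\lceil8\epsilon^{-2}\log(4J/\delta)\rceil$ fresh samples, dividing the entire workload evenly.
6. **The coordinator** computes the mean outcome $\bar x_j$ under the measurement recorded for $j$. It returns a retired $j$ minimizing $\bar x_j+\hat r_j$, or any index if none was retired.

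**Sample Complexity of `DQERM-PC`.** When its record is ignored, a probe acts as a symmetric random unitary. Lemma 1 shows that $t$ probes move an observable by an amount proportional to $\sqrt t$. Its proof uses the forward–backward martingale decomposition, which Naor et al. [11] adapted from Lyons and Zheng.

**Lemma 1 (Disturbance).** *Let $O$ be Hermitian on $\mathbb C^D$. Let $V_1,V_2,\dots$ be i.i.d. unitaries such that $V_1^\dagger$ has the same law as $V_1$ and $\|V_1^\dagger OV_1-O\|\le\eta$. Then $U_t=V_t\cdots V_1$ satisfies $\mathbb E\|U_t^\dagger OU_t-O\|^2=O(\eta^2t\log2D)$.*

The sample thus retains what the probes learn about it. As in Nayak's bound for random access codes [12], this information is at most $\log D$. Most predictors must therefore become predictable from the record.

**Lemma 2 (Small Residuals).** *There is an absolute constant $C_0$ such that, for $0<\eta\le1$, every $\eta$-compatible $S$ and every state $\rho$,*
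$$\frac1{|S|}\sum_{j\in S}\operatorname{tr}(\rho R_j^2)\le C_0\,\eta\log2D.$$

To exploit small residuals, we apply shadow tomography [8] to blocks of samples.

**Lemma 3 (Variance-Sensitive Estimation).** *Let $A_1,\dots,A_N$ be Hermitian contractions, $b\in\mathbb N$, and $\alpha,\zeta\in(0,1/2)$. From $O(b\log^2\frac N{\alpha\zeta})$ copies of $\rho$, one can obtain numbers $a_j$ that, with probability at least $1-\zeta$, all satisfy*
$$|a_j-\operatorname{tr}(\rho A_j)|\le2\sqrt{\operatorname{tr}(\rho A_j^2)/b}+\alpha.$$

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2)$ and $0<\eta\le1$. If a finite class $\mathcal C$ is partitioned into $m$ $\eta$-compatible bins, then `DQERM-PC` achieves*
$$n_{\mathcal C}(\epsilon,\delta,K)=O\left(\Big(\frac m{K\epsilon^2}+\frac1\epsilon+\frac{\min\{1,\eta\log2D\}}{\epsilon^2}\Big)\log^3\frac{|\mathcal C|}{\epsilon\delta}\right).$$

**Communication Overhead of `DQERM-PC`.** Client 1 reports the retirement round and correction of each predictor. The retirement rounds determine all the measurements and are broadcast. Each client then uploads one partial sum per predictor. Once $\mathcal C$ is known, the total is $O(|\mathcal C|K)$ words, as for `DQERM-AVG`.

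## 4 Near-Optimality of the `DQERM-PC` Algorithm

Throughout this section, $0<\epsilon\le1/8$ and $0<\eta\le1/2$. The hard classes depend on $K$. This is unavoidable, since any fixed finite class is learnable by sufficiently many clients with one sample each.

**A Criterion for Classical Communication.** In each construction, predictor $i$ is the only acceptable output on a state $\rho_i$. The following lemma reduces the analysis of interactive protocols to two estimates about one client.

**Lemma 4.** *Let $\rho_1,\dots,\rho_J$ be states on $\mathbb C^{D_0}$, with $J\ge2$. Suppose that $(D_0\rho_i)^{\otimes n}=I+X_i+Y_i$, where $X_i,Y_i$ are Hermitian and*
$$\frac1J\sum_i|\operatorname{tr}(\omega X_i)|\le\frac1{16K}\ \text{ for every state }\omega,\qquad\tau(|Y_i|)\le\frac1{16K}\ \text{ for every }i.$$
*Then no protocol with $n$ samples per client identifies a uniformly random $i$ with probability above $5/8$.*

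**The Accuracy Barrier.** Our first class consists of random projectors with nearly orthogonal ranges.

**Theorem 2.** *Let $L=\lceil\log_2(32K)\rceil$. There is an $\eta$-compatible class of sharp binary predictors with*
$$n_{\mathcal C}(\epsilon,1/4,K)>\frac L{24\epsilon}.$$
*Both its number of qubits and $\log|\mathcal C|$ are $O(L\log(L/\eta))$.*

The bound does not weaken as $\eta\to0$. For commuting classes, by contrast, $\tilde O(1/\epsilon^2)$ clients need only one sample each.

**The Commutator Barrier.** Our second class starts from many sites, each with two conjugate bases. Each observable prescribes a basis on a few sites. We choose the prescriptions so that no measurement reveals much about a typical observable. Nevertheless, a sum-of-squares *pseudo-distribution* over basis choices meets each prescription with substantial probability.

We multiply each observable by an operator representing the event that its prescription is met. Conflicting events have product nearly zero, so the resulting predictors almost commute.

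The conflict structure comes from Feige et al. [5], and the pseudo-distribution from Tulsiani [17]. Turning a truncated moment problem into almost commuting operators follows an idea of Ozawa [14] and Coudron and Vidick [3]. Clock and shift operators were used against multi-copy measurements in [10, 13].

**Theorem 3.** *For every $\gamma\in(0,1)$, there are constants $c_\gamma,C_\gamma>0$ such that the following hold.*

*(a) For every integer $q\ge C_\gamma\log(K/\epsilon)$, there is an $\eta$-compatible binary class on $q$ qubits with $\log|\mathcal C|\le C_\gamma\log(K/\epsilon)\log q$ and*
$$n_{\mathcal C}(\epsilon,1/4,K)\ge c_\gamma\Big(\frac\epsilon K\Big)^\gamma\,\frac{\min\{1,\eta q\}}{\epsilon^2}.$$

*(b) There is an $\eta$-compatible class of sharp binary predictors on at most $C_\gamma\eta^{-1}\log^2\frac K{\epsilon\eta}$ qubits, with $\log|\mathcal C|\le C_\gamma\log^2\frac K{\epsilon\eta}$ and $n_{\mathcal C}(\epsilon,1/4,K)\ge c_\gamma(\epsilon/K)^\gamma\epsilon^{-2}$.*

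**The Optimal Gain.** Let $n^*$ be the maximum of $n_{\mathcal C}(\epsilon,1/4,K)$ over $\eta$-compatible binary classes on $q$ qubits with at most $J$ predictors.

**Corollary 1.** *Fix $\gamma\in(0,1)$. Suppose that $q$ and $\log J$ are both at least $C'_\gamma\log^2\frac{Kq}{\epsilon\eta}$, for a sufficiently large $C'_\gamma$. Then*
$$\Omega_\gamma\Big(\frac{(\epsilon/K)^\gamma}{g\,\epsilon^2}\Big)\le n^*\le O\Big(\frac{\log^3(J/\epsilon)}{g\,\epsilon^2}\Big),\qquad g=\min\Big\{K,\ \frac1\epsilon,\ \max\Big\{1,\frac1{\eta q}\Big\}\Big\}.$$

A lone client needs $\tilde\Theta(1/\epsilon^2)$ samples in the worst case. Hence $g$ is the worst-case gain from collaboration, up to the displayed factors.

## 5 Conclusion

Exact compatibility is not needed for a linear speedup in distributed QPAC learning. For large classes with commutators at most $\eta$ on $q$ qubits, about $\min\{1/\epsilon,1/(\eta q)\}$ clients can still be used efficiently. In the worst case, no protocol with classical communication does substantially better.

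Three questions remain. The factor $(K/\epsilon)^\gamma$ might be reducible to a polylogarithm. For sharp classes with $\eta q\ll1$, we have not shown that the term $\eta q/\epsilon^2$ is necessary. Finally, our algorithm manipulates $D\times D$ matrices, and we make no claim of computational efficiency.

## Appendix

### A Cited Results

**Fact 1 (Matrix Azuma [16, Theorem 7.1]).** *If $X_1,\dots,X_t$ are Hermitian $D\times D$ martingale differences of norm at most $a$, then $\Pr(\|\sum_sX_s\|\ge u)\le2D\exp(-u^2/(8ta^2))$.*

**Fact 2 ([8, Theorem 1.2]).** *Given $N\ge2$ operators $0\preceq E_j\preceq I$ in any finite dimension, $O(\xi^{-2}\log N\log(N/\zeta))$ copies of a state suffice to estimate all their expectations within $\xi$, with probability at least $1-\zeta$.*

**Fact 3 ([17]; see also [9]).** *Fix $k=2^h-1\ge3$ and $\Delta\in\mathbb N$. Let $\mathsf H\subset\mathbb F_2^k$ be the simplex code, which has $k+1$ words and dual distance three. Draw $\Delta N$ independent constraints $y_e\in a+\mathsf H$ on $y\in\mathbb F_2^N$, where $e$ is a uniform $k$-tuple of distinct coordinates and $a\in\mathbb F_2^k$ is uniform. There is an integer $R=\Omega_{k,\Delta}(N)$ such that, with probability $1-o(1)$, some linear functional $\tilde{\mathbb E}$ on real functions on $\{0,1\}^N$ of degree at most $2R$ satisfies:*

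- *$\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le R$;*
- *$\tilde{\mathbb E}$ assigns value $1$ to the indicator of every constraint.*

### B Proofs for Section 3

**Proof of Lemma 1.** By symmetry,
$$G:=\mathbb E[V_1^\dagger OV_1]-O=\mathbb E[V_1OV_1^\dagger]-O,\qquad\|G\|\le\eta.$$
With $U_0=I$, put
$$a_s=U_{s-1}^\dagger(V_s^\dagger OV_s-O-G)U_{s-1},\qquad b_s=U_s^\dagger(V_sOV_s^\dagger-O-G)U_s.$$
Both have norm at most $2\eta$. Telescoping gives
$$2(U_t^\dagger OU_t-O)=\sum_{s=1}^ta_s-\sum_{s=1}^tb_s-(U_t^\dagger GU_t-G).$$
The $a_s$ are martingale differences. Since $U_tU_s^\dagger=V_t\cdots V_{s+1}$, the matrices $U_tb_sU_t^\dagger$ are martingale differences in the order $s=t,\dots,1$. Integrating the tail in Fact 1 bounds the expected squared norm of each sum by $O(\eta^2t\log2D)$. ∎

**Proof of Lemma 2.** Let $T=\lceil1/\eta\rceil$ and $B_j=\sin(O_j/2)$. Since $\kappa_z(u)^2=(1+z\sin(u/2))/2$, probing $j$ in state $\omega$ gives mean outcome $\operatorname{tr}(\omega B_j)$. The slope of $\sin(u/2)$ on $[0,1]$ lies in $[0.4,0.5]$.

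If its record is discarded, a probe applies $e^{\pm iO_j/4}$ with a uniform index and sign. This moves each observable of $S$ by at most $\eta/4$. By Lemma 1, there is $\beta>0$ with $\beta^2=O(\eta\log2D)$ such that
$$\mathbb E\|U_t^\dagger O_jU_t-O_j\|^2\le\beta^2\qquad(t\le T,\ j\in S).\tag{2}$$
Run $T$ probes on $\rho$. Let $h_t=(j_1,z_1,\dots,j_t,z_t)$ be the record and $\rho_t$ the conditional state. Let $\sigma_t$ be the conditional state for the same record on input $I/D$.

*Step 1: conditional variances are small.* Let $Q$ be the final quantum system. As $h_T$ is classical, the chain rule gives
$$\sum_{t=1}^TI(z_t;Q\mid h_{t-1},j_t)\le I(h_T;Q)\le\log D.\tag{3}$$
Fix $t$, $h_{t-1}$ and $j_t=j$. Write
$$\omega=\rho_{t-1},\qquad a=\operatorname{tr}(\omega O_j),\qquad s^2=\operatorname{tr}\big(\omega(O_j-a)^2\big).$$
Let $z=z_t$ have law $(p_z)$ and mean $\bar z$, and abbreviate $\kappa_z(O_j)$ to $\kappa_z$. Define
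$$\Theta=\sum_z(z-\bar z)\,\kappa_z\omega\kappa_z.$$
Then $\operatorname{tr}(\Theta O_j)$ is the covariance of $B_j$ and $O_j$ in $\omega$, which is at least $0.4s^2$.

The function $\kappa_z$ is bounded by $1$ and is $1/4$-Lipschitz. Cauchy–Schwarz therefore gives $\|\kappa_z\omega\kappa_z-\kappa_z(a)^2\omega\|_1\le s/2$. Taking traces gives $|p_z-\kappa_z(a)^2|\le s/2$, so $\|\kappa_z\omega\kappa_z-p_z\omega\|_1\le s$. Since $\sum_z(z-\bar z)p_z=0$ and $\sum_z|z-\bar z|=2$, we obtain $\|\Theta\|_1\le2s$.

Let $w$ be the outcome of the spectral measurement of $O_j$ on $Q$. Probe $t$ preserves the distribution of $O_j$, and the later probes act as an independent copy of $U_{T-t}$. Hence (2) implies
$$\mathbb E(w-a)^2\le(s+\beta)^2,\qquad\operatorname{Cov}(z,w)\ge0.4s^2-2s\beta.$$
Let $\iota=I(z;Q)$ under our conditioning. Pinsker's inequality and data processing give $\mathbb E(\mathbb E[z\mid w]-\bar z)^2\le2\iota$. Thus
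$$0.4s^2-2s\beta\le\sqrt{2\iota}\,(s+\beta).$$
If $s\ge10\beta$, this yields $s^2\le61\iota$. In all cases $s^2\le100\beta^2+61\iota$, so by (3),
$$\frac1T\sum_t\mathbb E\operatorname{Var}_{\rho_{t-1}}(O_{j_t})\le100\beta^2+\frac{61\log D}T.\tag{4}$$

*Step 2: the outputs track the conditional state.* Since $\rho\preceq I$, every record is at most $D$ times as likely on $\rho$ as on $I/D$. The relative entropy between the two laws of $h_T$ is therefore at most $\log D$. The chain rule and Pinsker's inequality give
$$\sum_t\mathbb E\big(\operatorname{tr}[(\rho_{t-1}-\sigma_{t-1})B_{j_t}]\big)^2\le2\log D.\tag{5}$$
For $x_j=2\arcsin\operatorname{tr}(\sigma_{t-1}B_j)$, the slope bounds imply
$$\operatorname{tr}\big(\rho_{t-1}(O_j-x_j)^2\big)\le6.25\Big(\tfrac14\operatorname{Var}_{\rho_{t-1}}(O_j)+\big(\operatorname{tr}[(\rho_{t-1}-\sigma_{t-1})B_j]\big)^2\Big).$$
The index $j_t$ is uniform and independent of $h_{t-1}$. By (4) and (5), the left side has average $O(\eta\log2D)$ over $t$, $h_{t-1}$ and $j\in S$.

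*Step 3: passing to the input state.* Let $A_h$ be the Kraus operators of $\mathcal F_S$, indexed by $h=(t,h_{t-1})$. Then $R_j=\sum_hA_h^\dagger A_h(O_j-x_j(h))$. The row operator $(A_h^\dagger)_h$ is a contraction, so
$$\operatorname{tr}(\rho R_j^2)\le\sum_h\|A_h(O_j-x_j(h))\sqrt\rho\|_2^2\le2\sum_h\|(O_j-x_j(h))A_h\sqrt\rho\|_2^2+2\sum_h\|[O_j,A_h]\sqrt\rho\|_2^2.$$
Step 2 bounds the average over $j$ of the first sum on the right. Expanding $\sum_h[O_j,A_h]^\dagger[O_j,A_h]$ shows that it depends only on the channel $\omega\mapsto\sum_hA_h\omega A_h^\dagger$. This channel is a mixture of the unitaries $U_{t-1}$, so (2) bounds the second sum by $\beta^2$. ∎

**Proof of Lemma 3.** Let $\bar A_j$ be the average of $A_j$ over $b$ copies. Apply Fact 2, with accuracy $1/8$, to $\rho^{\otimes b}$ and the spectral projectors $\mathbf 1[\bar A_j\le u]$ for $u\in\alpha\mathbb Z\cap[-4,4]$. Let $a_j$ be the least $u$ whose estimate is at least $1/2$, or $0$ if there is none.

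Put $\mu_j=\operatorname{tr}(\rho A_j)$ and $w_j=2\sqrt{\operatorname{tr}(\rho A_j^2)/b}$. By Chebyshev's inequality, the projector has expectation at most $1/4$ when $u<\mu_j-w_j$, and at least $3/4$ when $u\ge\mu_j+w_j$. When the estimates are accurate, it follows that $\mu_j-w_j\le a_j\le\mu_j+w_j+\alpha$. ∎

**Proof of Theorem 1.** All calls to Lemma 3 succeed with probability at least $1-\delta/2$. Assume that they do. In any round, put $s_j=\operatorname{tr}(\rho R_j^2)$. Since $R_j^4\preceq R_j^2$ and $v\ge\epsilon$,
$$|\hat s_j-s_j|\le2\sqrt{s_j/b}+\epsilon/8\le s_j/2+2/b+\epsilon/8\le s_j/2+v.$$
Thus every $j$ with $s_j\le2v$ retires, and every retiring $j$ has $s_j\le10v$.

By Lemma 2 and $\|R_j\|\le1$, the average of $s_j$ over the active part of each bin is at most $v$. At least half of the active predictors therefore retire in each round, and none remain after $r_0$ rounds. Each recorded correction satisfies
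$$|\hat r_j-\operatorname{tr}(\rho R_j)|\le2\sqrt{10v/b}+\epsilon/8\le\epsilon/4.$$
By Hoeffding's inequality, all $\bar x_j$ lie within $\epsilon/4$ of their means, except with probability $\delta/2$. By (1), all risks are then estimated within $\epsilon/2$, so the output is $\epsilon$-optimal.

Steps 1–4 use $O(r_0b\log^2\frac J{\epsilon\delta})$ samples of client 1. At most $mr_0$ measurements are recorded, so Step 5 uses $O(1+\frac{mr_0}{K\epsilon^2}\log\frac J\delta)$ samples per client. Adding these bounds proves the theorem. ∎

### C Proofs for Section 4

For $S\subseteq[n]$, we write $A^{\otimes S}$ for the operator acting as $A$ on the copies in $S$ and as the identity elsewhere.

**Proof of Lemma 4.** Let $z$ record all random choices and local outcomes. As communication is classical, its POVM element has the form $\bigotimes_{k=1}^KE_{z,k}$ with $E_{z,k}\succeq0$. These elements sum to $I$, and we discard those that vanish.

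Let $P_i$ and $P_0$ be the laws of $z$ on samples $\rho_i$ and $I/D_0$. With $\omega_{z,k}=E_{z,k}/\operatorname{tr}E_{z,k}$,
$$\frac{P_i(z)}{P_0(z)}=\prod_k\big(1+\operatorname{tr}[\omega_{z,k}(X_i+Y_i)]\big).$$
For nonnegative $u_k$, we have $(1-\prod_ku_k)_+\le\sum_k(1-u_k)_+$. Hence
$$\mathrm{TV}(P_i,P_0)\le\sum_k\mathbb E_{P_0}\big(|\operatorname{tr}(\omega_{z,k}X_i)|+\operatorname{tr}(\omega_{z,k}|Y_i|)\big).$$
Taking a partial trace of $\sum_z\bigotimes_kE_{z,k}=I$ shows that $\mathbb E_{P_0}\omega_{z,k}$ is maximally mixed. The average over $i$ of the total variation distance is therefore at most $1/8$. The success probability is at most $1/J+1/8\le5/8$. ∎

**Proof of Theorem 2.** Let $k$ be a power of two in $[100/\eta^2,200/\eta^2]$, and put $\mu=(4k)^{-L}$. Let $d$ be the least power of two with $d\ge4(2L)!/\mu^2$, and let $J=d^3$. These parameters have the claimed sizes. Draw independent Haar-random projectors $P_1,\dots,P_J$ of rank $d/k$ on $\mathbb C^d$, and set $M^j_1=P_j$.

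*Commutators.* For fixed unit vectors $x,y$ and a Haar unitary $U$,
$$\Pr(|\langle x,Uy\rangle|>\eta/2)=(1-\eta^2/4)^{d-1}.$$
The unit sphere of $\mathbb C^{d/k}$ has a $1/4$-net of size at most $9^{2d/k}$, and maximizing over two such nets recovers at least half of an operator norm. For $i\ne j$, we get
$$\Pr(\|P_iP_j\|>\eta)\le9^{4d/k}e^{-\eta^2(d-1)/4}\le e^{-15\sqrt d}.$$
With probability at least $0.9$, all distinct pairs thus satisfy $\|[P_i,P_j]\|=\|P_iP_j(I-P_i)\|\le\|P_iP_j\|\le\eta$.

*Tensor moments.* For $1\le t\le2L$, let $B=\mathbb E(P_1-I/k)^{\otimes t}$. By Schur–Weyl duality, $B=\sum_\pi c_\pi\pi$, where $\pi$ ranges over permutations of the tensor factors.

For every permutation $\sigma$, we have $|\tau(B\sigma^{-1})|\le1/d$. Indeed, this trace vanishes for the identity, and any other $\sigma$ has at most $t-1$ cycles. Also $|\tau(\pi\sigma^{-1})|\le1/d$ for $\pi\ne\sigma$. Hence
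$$\max_\pi|c_\pi|\le\frac1d+\frac{t!}d\max_\pi|c_\pi|,\qquad\text{so}\qquad\|B\|\le\frac{2\,t!}d\le\frac{\mu^2}2.$$
Put $A_i=(P_i-I/k)\otimes|1\rangle\langle1|$. By Fact 1, except with probability $2Ld^{2L}e^{-J\mu^4/128}<0.1$, we have $\|\frac1J\sum_iA_i^{\otimes2s}\|\le\mu^2$ for all $1\le s\le L$.

Fix projectors with both properties. Cauchy–Schwarz gives, for every state $\omega$,
$$\frac1J\sum_i|\operatorname{tr}(\omega A_i^{\otimes s})|\le\Big(\operatorname{tr}\Big[\omega^{\otimes2}\frac1J\sum_iA_i^{\otimes2s}\Big]\Big)^{1/2}\le\mu\qquad(1\le s\le L).\tag{6}$$

*Hard distributions.* Let $\theta=4\epsilon$, and draw a uniform label. Label $0$ comes with state $I/d$, and label $1$ with state $(1-\theta)I/d+\theta kP_i/d$. With $D_0=2d$, this means $D_0\rho_i=I+\theta kA_i$. Every $j\ne i$ has excess risk
$$\frac\theta2\Big(1-\frac kd\operatorname{tr}(P_iP_j)\Big)\ge2\epsilon(1-\eta^2)>\epsilon.$$
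A successful learner must therefore identify $i$.

Suppose that $n\le L/(24\epsilon)$. Let $S$ contain each element of $[n]$ independently with probability $\theta$. Then
$$(D_0\rho_i)^{\otimes n}-I=\mathbb E_S\big[(I+kA_i)^{\otimes S}-I\big].$$
Let $X_i$ be the contribution of $|S|\le L$, and $Y_i$ the rest. Expanding the tensor product and using (6),
$$\frac1J\sum_i|\operatorname{tr}(\omega X_i)|\le(1+k)^L\mu\le2^{-L}.$$
The operator $I+kA_i$ is positive semidefinite with normalized trace one. Hence
$$\tau(|Y_i|)\le2\Pr(|S|>L)\le2(en\theta/L)^L\le2^{1-L}\le\frac1{16K}.$$
Lemma 4 rules out success probability $3/4$. ∎

The proof of Theorem 3 needs two further lemmas.

**Lemma 5 (Smooth Cutoff).** *Let $\mathcal G_0\subseteq\mathcal G_1\subseteq\cdots$ exhaust a finite-dimensional Hilbert space, and put $\mathcal G_{-1}=\{0\}$. Let $\Gamma$ act on $\mathcal G_t\ominus\mathcal G_{t-1}$ as the scalar $\min\{1,\max\{0,2-4t/R\}\}$. If Hermitian contractions $\Pi,\Pi'$ map every $\mathcal G_t$ into $\mathcal G_{t+k}$, then*
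$$\|(\Gamma\Pi\Gamma)(\Gamma\Pi'\Gamma)-\Gamma^2\Pi\Pi'\Gamma^2\|\le16k^2/R.$$

*Proof.* As $\Pi$ is Hermitian, its nonzero blocks lie on diagonals at distance at most $k$ from the main one. Each such diagonal has norm at most one. Commuting with $\Gamma$ multiplies its blocks by scalars of modulus at most $4k/R$, and cancels the main diagonal. Thus $\|[\Gamma,\Pi]\|\le8k^2/R$, and likewise for $\Pi'$. Move the two middle factors $\Gamma$ outward. ∎

**Lemma 6.** *Let $p\ge16$, and let unitaries satisfy $UV=\zeta VU$, where $\zeta\ne1$ and $\zeta^p=1$. Then $h=(U+U^\dagger+V+V^\dagger)/4$ has norm at most $1-1/(2p)$.*

*Proof.* Suppose that a unit vector $\psi$ has $\langle\psi,h\psi\rangle=1-t$ with $t<1/(2p)$. Put $a=\|(U-I)\psi\|$ and $b=\|(V-I)\psi\|$, so that $a^2+b^2=4t$. Then $|\langle\psi,VU\psi\rangle|\ge1-a-b\ge1/2$. Since $|\zeta-1|\ge4/p$,
$$2/p\le|\langle\psi,[U-I,V-I]\psi\rangle|\le2ab\le4t,$$
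a contradiction. The same argument for $-U,-V$ bounds the least eigenvalue. ∎

**Proof of Theorem 3(a).** Implicit constants may depend on $\gamma$. Let $Q=K/\epsilon$ and $L=\lceil8/\gamma\rceil$, and fix a power of two $p\ge4L$. Choose a constant $k=2^h-1\ge3$ so large that
$$2(k+1)e^{-k/(2p)}\le(k+1)^{-16L/\gamma}.\tag{7}$$
Set $r=\lceil\gamma\log Q/(4\log(k+1))\rceil$ and $c=(k+1)^{-r}$. Then
$$Q^{-\gamma/4}/(k+1)\le c\le Q^{-\gamma/4}.$$
Let $N=\lfloor q/(r\log_2(2p))\rfloor$. Taking $C_\gamma$ large makes $N$ exceed any required constant.

*Step 1: observables that are hard to measure together.* Draw $\Delta N$ constraints as in Fact 3, with the constant $\Delta$ chosen below. Give each constraint $C$ an independent uniform sign vector $\xi\in\{\pm1\}^k$. Let $U_0,U_1$ be the clock and shift matrices on $\mathbb C^p$, so that $U_0U_1=e^{2\pi i/p}U_1U_0$.

If $C$ has coordinate tuple $e$ and $\alpha\in\mathbb F_2^k$ satisfies it, let $W_{C,\alpha}$ act on $(\mathbb C^p)^{\otimes N}$ as $U_{\alpha_u}^{\xi_u}$ on site $e_u$, for $u\in[k]$, and as the identity elsewhere. For a unitary $W$ and a sign vector $\nu$, write $W^{\otimes\nu}=\bigotimes_tW^{\nu_t}$.

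Fix $1\le s\le L$ and $\nu\in\{\pm1\}^{2s}$. The unitaries $U_0^{\otimes\nu}$ and $U_1^{\otimes\nu}$ commute up to the phase $e^{4\pi is/p}\ne1$. For each fixed codeword, its translate $\alpha$ by the random shift of $C$ is uniform. Given $e$, the expectation of $W_{C,\alpha}^{\otimes\nu}$ is thus a tensor product of identities and $k$ operators of the form in Lemma 6. Its norm is at most $e^{-k/(2p)}$.

The constraints are independent, and these matrices have dimension at most $p^{2LN}$. Apply Fact 1 to the Hermitian and anti-Hermitian parts of the sum over $C$. For a sufficiently large constant $\Delta$, with probability $1-o(1)$,
$$\Big\|\frac1{\Delta N(k+1)}\sum_C\ \sum_{\alpha\text{ satisfying }C}W_{C,\alpha}^{\otimes\nu}\Big\|\le2e^{-k/(2p)}\tag{8}$$
for all such $s$ and $\nu$. With probability $1-o(1)$, the constraints also have distinct coordinate sets. Fix an instance with these two properties and with the functional $\tilde{\mathbb E}$ of Fact 3.

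For each $C$, choose a satisfying assignment $\alpha_C$ whose indicator $\chi_C(y)=\mathbf 1[y_e=\alpha_C]$ has $\tilde{\mathbb E}\chi_C\ge1/(k+1)$. Put $W_C=W_{C,\alpha_C}$. Say that $C$ and $C'$ *conflict* if their chosen assignments disagree on a shared coordinate. If they conflict, then $\chi_C\chi_{C'}=0$. Otherwise, $W_C$ commutes with $W_{C'}$ and its adjoint.

*Step 2: suppressing the conflicts.* Equip the functions of degree at most $R-k$ with the form $\langle f,g\rangle=\tilde{\mathbb E}[fg]$. Quotient by the null space and complexify. This gives a Hilbert space $\mathcal G$ of dimension at most $2^N$. Let $\mathcal G_t$ be the image of the functions of degree at most $\min\{t,R-k\}$, and let $\phi$ be the unit vector given by the constant function $1$.

Define $\Pi_C$ by $\langle f,\Pi_Cg\rangle=\tilde{\mathbb E}[f\chi_Cg]$. Both $\chi_Cf^2$ and $(1-\chi_C)f^2$ are squares of functions of degree at most $R$. Hence $\Pi_C$ is well defined and $0\preceq\Pi_C\preceq I$.

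On $\mathcal G_{R-2k}$, the operator $\Pi_C$ is multiplication by $\chi_C$. It therefore maps every $\mathcal G_t$ into $\mathcal G_{t+k}$. Take $\Gamma$ from Lemma 5. Once $R\ge6k$, the product $\Pi_C\Pi_{C'}$ acts as multiplication by $\chi_C\chi_{C'}$ on the range of $\Gamma$.

By Lemma 5, the Hermitian contractions $G_C=\Gamma\Pi_C\Gamma$ satisfy $\|[G_C,G_{C'}]\|=O(1/N)$ for all pairs, and $\|G_CG_{C'}\|=O(1/N)$ for conflicting pairs. Also $\langle\phi,G_C\phi\rangle\ge1/(k+1)$. Whether or not the pair conflicts, $T_C=W_C\otimes G_C$ thus satisfies
$$\|[T_C,T_{C'}]\|=O(1/N),\qquad\|[T_C,T_{C'}^\dagger]\|=O(1/N).\tag{9}$$

*Step 3: the class.* Index the predictors by tuples $j=(C_1,\dots,C_r)$, so that $J=(\Delta N)^r$. Define
$$W_j=\bigotimes_{t=1}^rW_{C_t},\qquad G_j=\bigotimes_{t=1}^rG_{C_t},\qquad H_j=\frac{W_j+W_j^\dagger}2.$$
Telescoping (9) over the $r$ factors gives
$$\|[H_i\otimes G_i,H_j\otimes G_j]\|\le C_*r/N\tag{10}$$
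for a constant $C_*$. Let $\lambda=\min\{1,\sqrt{\eta N/(C_*r)}\}$ and
$$M^j_1=\tfrac12(I+\lambda H_j\otimes G_j).$$
This class is $\eta$-compatible. It acts on at most $rN\log_2(2p)\le q$ qubits, and $\log J=O(\log Q\log q)$.

*Step 4: hard distributions.* Let $\theta=5\epsilon/(\lambda c)$. We will prove that
$$n_{\mathcal C}(\epsilon,1/4,K)>(16K)^{-2/L}\theta^{-2}.\tag{11}$$
This is trivial if $\theta>1$, so assume that $\theta\le1$.

Put $Z=|1\rangle\langle1|-|0\rangle\langle0|$ on the label, $A_i=H_i\otimes Z$, and $D_0=2p^{rN}$. Use the labeled state $\rho_i=(I+\theta A_i)/D_0$, with the remaining registers in the state $\phi^{\otimes r}$. Predictor $j$ then has risk
$$\frac12-\frac{\lambda\theta}2\,\tau(H_iH_j)\,\langle\phi^{\otimes r},G_j\phi^{\otimes r}\rangle.$$
We have $\tau(H_i^2)=1/2$. For $i\ne j$, the operators $W_i$ and $W_j$ act nontrivially on different sets of sites, so $\tau(H_iH_j)=0$. Every $j\ne i$ therefore has excess risk at least $\lambda\theta c/4>\epsilon$, and the learner must identify $i$. The fixed registers can be omitted from this identification problem, since clients can prepare them locally.

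*Step 5: indistinguishability.* For $1\le s\le L$, $\nu\in\{\pm1\}^s$ and a state $\omega$, reordering tensor factors gives
$$\big|\operatorname{tr}[\omega(W_i^{\otimes\nu}\otimes Z^{\otimes s})]\big|^2=\operatorname{tr}\big[\omega^{\otimes2}(W_i^{\otimes(\nu,-\nu)}\otimes Z^{\otimes2s})\big].$$
These terms are nonnegative for any choice of assignments. Their average over $i$ is thus at most $(k+1)^r$ times the corresponding average over all $r$-tuples of pairs $(C,\alpha)$ in (8). The latter average of operators is an $r$-fold tensor power. By (8) and (7), the average over $i$ is at most
$$\big(2(k+1)e^{-k/(2p)}\big)^r\le c^{16L/\gamma}\le Q^{-4L}.$$
Since $H_i^{\otimes s}$ is the average of $W_i^{\otimes\nu}$ over $\nu$, Cauchy–Schwarz yields
$$\frac1J\sum_i|\operatorname{tr}(\omega A_i^{\otimes s})|\le Q^{-2L}.\tag{12}$$

Suppose that $n\theta^2\le(16K)^{-2/L}$. In the expansion
$$(D_0\rho_i)^{\otimes n}=I+\sum_{\emptyset\ne S\subseteq[n]}\theta^{|S|}A_i^{\otimes S},$$
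let $X_i$ collect the terms with $|S|\le L$ and $Y_i$ the rest. As $n\theta\le1/\theta\le1/\epsilon$, (12) gives
$$\frac1J\sum_i|\operatorname{tr}(\omega X_i)|\le Q^{-2L}\sum_{s=1}^L\frac{(n\theta)^s}{s!}\le2Q^{-L}\le\frac1{16K}.$$
As $A_i$ is traceless, the operators $A_i^{\otimes S}$ are orthogonal under $\tau$. Hence
$$\tau(|Y_i|)^2\le\tau(Y_i^2)\le\sum_{s>L}\frac{(n\theta^2)^s}{s!}\le(16K)^{-2}.$$
Lemma 4 now proves (11).

Finally, $(16K)^{-2/L}=\Omega(Q^{-\gamma/4})$, $c^2=\Omega(Q^{-\gamma/2})$, and $\lambda^2=\Omega(\min\{1,\eta q\}/r^2)$. Since $r^2=O(Q^{\gamma/4})$, substitution in (11) completes the proof. ∎

**Proof of Theorem 3(b).** Use the same construction with $\lambda=1/2$ and $N=\lceil C_2r/\eta\rceil$, where $C_2$ is a large constant. By (10), the operators $B_j=\frac12H_j\otimes G_j$ have commutators of norm $O(\eta/C_2)$. We dilate them to reflections using one approximate ancilla qubit per predictor, in the spirit of [1].

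Let $R'=\lceil C_2/\eta\rceil$. Take an ancilla with an orthonormal basis indexed by the subsets of $[J]$ of size at most $R'$, filtered by size. Let $Z_j$ act as $-1$ on sets containing $j$ and as $+1$ on the others. Let $X_j$ toggle membership of $j$, giving zero if the size would exceed $R'$. Put $\tilde X_j=\Gamma'X_j\Gamma'$, where $\Gamma'$ is the cutoff of Lemma 5 with parameter $R'$.

The $X_j$ commute on the range of $\Gamma'$, so $\|[\tilde X_i,\tilde X_j]\|=O(1/R')$. Moreover, $\tilde X_j$ anticommutes with $Z_j$ and commutes with every other $Z_i$. Define
$$E_j=\arccos(B_j)\otimes\tilde X_j,\qquad\tilde B_j=(I\otimes Z_j)e^{iE_j}.$$
Anticommutation makes $\tilde B_j$ a Hermitian unitary, so $M^j_1=(I+\tilde B_j)/2$ is a projector. For $j\ne j'$,
$$\|[\tilde B_j,\tilde B_{j'}]\|=\|[e^{iE_j},e^{iE_{j'}}]\|\le\|[E_j,E_{j'}]\|=O(\eta/C_2).$$
The last step uses the power series of $\arccos$ and $\|B_j\|\le1/2$. The class is therefore $\eta$-compatible for large $C_2$.

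On the span of $|\emptyset\rangle$ and $|\{j\}\rangle$, the operator $\tilde X_j$ is an exact bit flip. Hence $\langle\emptyset|\tilde B_j|\emptyset\rangle=B_j$. Appending the ancilla state $|\emptyset\rangle$ leaves all risks in Step 4 unchanged, so (11) holds with $\lambda=1/2$.

Here $\log J=O(r\log(r/\eta))$, and the number of qubits is $O(rN+R'\log J)$. Both satisfy the stated bounds. ∎

**Proof of Corollary 1.** We have $1/g=\max\{1/K,\epsilon,\min\{1,\eta q\}\}$. The upper bound is Theorem 1 with $m=1$ and $D\le2^{q+1}$.

For the lower bound, the two constant predictors form a commuting class. Learning it distinguishes label probabilities $1/2+\epsilon$ and $1/2-\epsilon$ with a fixed feature state. By Pinsker's inequality, this requires $Kn=\Omega(\epsilon^{-2})$. The assumptions on $q$ and $J$ also admit the classes of Theorems 2 and 3(a). Taking the largest of these three bounds proves the claim. ∎
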